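\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{property}{Property}
\newtheorem{prop}{Proposition}
\newtheorem*{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{algo}{Algorithm}

\def\xb{{\bf x}}
\def\zb{{\bf z}}
\def\E{{\rm E}}
\def\Pr{{\rm Pr}}
\def\Var{{\rm Var}}
\def\knn{{\rm knn}}
\def\one{{\bf 1}}
\def\psib{\boldsymbol{\psi}}
\def\YI{\widehat{Y}_I}

\title{Rate-Optimal Balanced $k$-Nearest Neighbor Imputation\\
for Arbitrary Finite Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balanced $k$-nearest neighbor imputation gives each nonrespondent the value of
a nearby respondent while controlling the imputed totals of the auxiliary
variables. Hasler and Till\'e proved that the imputed total is consistent under
a linear model and three assumptions on the output of their algorithms. We
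remove these assumptions and find the best rate that can be guaranteed with $k$
neighbors. The auxiliary values may be any bounded configuration of dimension
$q$, and the regression function has H\"older smoothness $s$. With a local form
of balancing, the root mean square error of the estimated mean is at most of
order $n^{-1/2}+n^{-s/q}+k^{-1}(k/n)^{1/q}$. No method that takes its donors
among the $k$ nearest respondents has a better worst-case order. For $q\ge2$ and
$s\ge1$, the original method has worst-case order $(k/n)^{1/q}$, which is $k$
times the last term. For $q>2$, uniform root-$n$ consistency under the linear
model is possible exactly when $k$ is at least of order $n^{(q-2)/(2q-2)}$.
\end{abstract}

\section{Introduction}

Item nonresponse is usually treated by imputation. Hot-deck methods copy the
value of a respondent, the donor, to a nonrespondent, the recipient, so that the
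completed file contains only values that have been observed. It is natural to
require that a donor be one of the $k$ respondents closest to its recipient.
Donor and recipient still differ, however, and these differences accumulate in
the estimator of a total.

Hasler and Till\'e (2015) addressed this problem with balanced $k$-nearest
neighbor imputation (b$k$NNI). They calibrate the imputation probabilities on
the auxiliary totals and then select the donors by balanced sampling, following
Chauvet, Deville and Haziza (2011). Eustache, Vall\'ee and Till\'e (2024)
extended the method to several incomplete variables. The main asymptotic result
of Hasler and Till\'e is that $(\YI-Y)/N$ tends to zero in probability under a
linear model. It takes the existence of the calibrated probabilities for
granted. It also assumes that the donors are exactly balanced for each recipient
(their A5), that a variance approximation is exact (A6), and that neighborhoods
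overlap little (A7). Assumption A5 alone forces all the possible donors of a
recipient to have the same auxiliary values.

Sharper results are known for related estimators. Chauvet and Do Paco (2018)
obtained the root-$n$ rate for balanced imputation of residuals under a
parametric model. Abadie and Imbens (2006) showed that nearest neighbor matching
on several variables can miss this rate. Its bias was studied further by Viel,
Truquet and Yamane (2025) and, for surveys, by Liu, Li and Wu (2026). The
root-$n$ rate can be restored by a regression correction (Abadie and Imbens,
2011; Lin, Ding and Han, 2023) or by local polynomial fits (Holzmann and
Meister, 2024; Viel, 2026). In particular, Holzmann and Meister reach
$n^{-1/2}+n^{-s/Q}$ with $Q$ variables, smoothness $s$ and a fixed number of
neighbors. These matching results concern independent auxiliary vectors with a
well-behaved distribution, and the corrected values are no longer observed
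values. Balancing a class of functions by weighting or matching is studied by
Kallus (2020) and by Wang and Zubizarreta (2023). To our knowledge, the cost of
confining the donors to the $k$ nearest respondents has not been determined.

This paper determines that cost for a finite population whose auxiliary values
are fixed and arbitrary. We replace the global calibration of b$k$NNI by a local
one that always has a solution, and we prove that the root mean square error of
$\YI/N$ is at most of order
\[
 n^{-1/2}+n^{-s/q}+\frac1k\Big(\frac kn\Big)^{1/q},
\]
where $q\le Q$ is the covering dimension of the auxiliary values. The first two
terms are of a familiar type. The main contribution is the third term, together
with a proof that no choice of donors can avoid it, even when the variable of
interest is exactly linear and nonresponse is uniform. We also prove that the
original method is consistent without A5, A7 or linearity, and with A6 replaced
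by an inequality that can be enforced.

Section~\ref{s:notation} gives the notation. Section~\ref{s:hotdeck} recalls
the matrix description of a hot deck and shows why exact calibration must be
relaxed. The new method is described in Section~\ref{s:method}, the results are
stated in Section~\ref{s:properties}, and Section~\ref{s:conclusion} concludes.
The Appendix contains the proofs.

\section{Notation and concepts of nonresponse}\label{s:notation}

A sample $S$ of fixed size $n\ge2$ is drawn from a population $U$ of size $N$,
with inclusion probabilities $\pi_i$ and weights $d_i=1/\pi_i$. Unit $i$ has a
nonrandom auxiliary vector $\xb_i\in[0,1)^Q$, which is known when $i\in S$. The
constant variable is not counted in $Q$. Distances are Euclidean; a fixed
Mahalanobis distance reduces to this case by an affine change of variables.

The sample splits into the respondents $S_r$, for which $y_i$ is observed, and
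the nonrespondents $S_m$. The total $Y=\sum_{i\in U}y_i$ is estimated by
\[
 \YI=\sum_{i\in S_r}d_iy_i+\sum_{j\in S_m}d_jy_j^*,
\]
where $y_j^*$ is the imputed value. If $S_r$ is empty, we put $y_j^*=0$. The
\emph{risk} is
\[
 R(\YI)=N^{-1}\big\{\E(\YI-Y)^2\big\}^{1/2},
\]
where $\E$ refers jointly to the model, the design, nonresponse and imputation.
Subscripts $p$ and $I$ refer to the design alone and to imputation alone.

For $1\le k\le n$ and $j\in S_m$, the neighborhood $\knn(j)$ consists of the
respondents $i$ such that fewer than $k$ respondents are strictly closer to
$\xb_j$ than $\xb_i$ is. Tied respondents are thus all included. A \emph{dyadic
cube} of side $h\in\{1,1/2,1/4,\ldots\}$ is a set $\zb+[0,h)^Q\subset[0,1)^Q$
with corner $\zb\in h\mathbb Z^Q$.

\section{Methodology for nearest neighbor hot decks}\label{s:hotdeck}

We use the formalism of Hasler and Till\'e (2015). Let $\psi_{ij}$ be the
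probability that respondent $i$ is the donor of recipient $j$, so that each
column of $\psib=(\psi_{ij})$ sums to one. In a \emph{$k$-nearest neighbor hot
deck}, $\psi_{ij}=0$ unless $i\in\knn(j)$. The \emph{load} of respondent $i$ and
the \emph{imbalance} of a function $f$ are
\[
 w_i=\sum_{j\in S_m}d_j\psi_{ij},\qquad
 \Delta(f)=\sum_{i\in S_r}w_if(\xb_i)-\sum_{j\in S_m}d_jf(\xb_j).
\]
The imbalance of the regression function governs the bias, and $\sum_iw_i^2$
governs the variance.

\subsection*{Example 1: $k$NNI and b$k$NNI with a given $k$}

Random $k$-nearest neighbor imputation ($k$NNI) makes column $j$ uniform on
$\knn(j)$. The b$k$NNI rakes this matrix until
\begin{equation}\label{e:calib}
 \sum_{i\in S_r}w_i\xb_i=\sum_{j\in S_m}d_j\xb_j .
\end{equation}
If no exact solution is obtained, we let it revert to the matrix of $k$NNI,
which is the fallback used in the simulations of Hasler and Till\'e. In both
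methods, respondents with equal auxiliary vectors have equal rows in $\psib$.

\subsection*{Example 2: increasing $k$ until calibration is possible}

Hasler and Till\'e recommend increasing $k$ until \eqref{e:calib} can be solved.
On an arbitrary population, the risk of this rule need not tend to zero. Take a
census with $Q=1$, $x_1=1/2$, $x_2=2/n$ and $x_i=0$ for $i>2$. Let the $y_i$ be
independent with mean 0 and variance 1, and let the units respond independently
with probability $1/2$. With probability tending to $1/4$, unit 1 is missing,
unit 2 responds, $|S_m|>n/4$ and $|S_r|\ge2$. Equation~\eqref{e:calib} then
reads $w_2=n/4$, and it can be solved with $k=|S_r|$. Hence
$\liminf R(\YI)^2\ge1/64$.

\section{Locally balanced $k$-nearest neighbor imputation method}
\label{s:method}

\subsection{Aim of the method}

Example 2 shows that some imbalance must be accepted to keep the loads small.
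We divide the sample into classes within which every respondent is a neighbor of
every recipient. In each class we seek moderate loads such that the imbalance of
a linear function is of the order caused by a \emph{single} recipient, although
the class may hold up to $k$ units. The Appendix shows that such loads exist
whatever the positions of the units. This is where a factor $k$ is gained.

\subsection{Imputation classes}

The classes come from a decomposition of Whitney type. The \emph{halo} of a
dyadic cube of side $h$ is the set of points at distance at most $\sqrt Q\,h$
from it. A cube is \emph{light} if its halo contains at most $k$ sampled units.
Subcubes of a light cube are light, and the maximal light cubes are disjoint.

The sampled units of a maximal light cube, if there are any, form a class $G$,
and $h_G$ denotes the side of the cube. Such a class has at most $k$ units. The
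remaining units are exactly those whose auxiliary vector is shared by more than
$k$ sampled units. Each such vector defines a class with $h_G=0$. The classes do
not depend on who responds.

Write $g=|G|$, $G_r=G\cap S_r$ and $G_m=G\cap S_m$. Then $G_r\subset\knn(j)$ for
every $j\in G_m$. This is clear if $h_G=0$. If $h_G>0$ and $i\in G_r$, the halo
contains $i$ and every unit closer to $\xb_j$ than $\xb_i$ is, so there are
fewer than $k$ such closer units.

\subsection{Obtaining the matrix of imputation probabilities}

Let $G$ be a class with $G_r\ne\emptyset$. For a vector $w=(w_i)_{i\in G_r}$,
put
\[
 \Delta_G(w,f)=\sum_{i\in G_r}w_if(\xb_i)-\sum_{j\in G_m}d_jf(\xb_j).
\]
Suppose that $h_G>0$, and let $T=\lceil\log_2n\rceil$. For $0\le t\le T$,
consider the dyadic cubes $P$ of side $2^{-t}h_G$ that contain a unit of $G$.
Let $\mu_t$ be their number and $\zb_P$ their corners. The \emph{balancing
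variables of level $t$} are the local monomials
\[
 \xb\mapsto\one\{\xb\in P\}\Big(\frac{\xb-\zb_P}{2^{-t}h_G}\Big)^{\alpha},
 \qquad \alpha\in\{0,1,\ldots\}^Q,\quad|\alpha|\le\lceil Q/2\rceil .
\]
Let $\Lambda_t(w)$ be the sum of $|\Delta_G(w,f)|$ over these variables $f$, and
define
\[
 J_G(w)=\max_{i\in G_r}w_i+\Lambda_0(w)
        +\max_{1\le t\le T}\frac{\Lambda_t(w)}{g^{1/3}\mu_t^{2/3}} .
\]
If $h_G=0$, define $J_G(w)=\max_{i\in G_r}w_i$.

\begin{algo}[Imputation probabilities]\label{a:psi}
Treat each class $G$ as follows. Entries of $\psib$ that are not specified are
zero.
\begin{enumerate}
\item If $G_r\neq\emptyset$, let $w^G$ minimize $J_G(w)$ subject to $w\ge0$ and
$\sum_{i\in G_r}w_i=\sum_{j\in G_m}d_j$. Then choose $\psi_{ij}\ge0$ on
$G_r\times G_m$ to minimize $\sum_{i,j}d_j\psi_{ij}\|\xb_i-\xb_j\|$ subject to
$\sum_i\psi_{ij}=1$ and $\sum_jd_j\psi_{ij}=w_i^G$.
\item If $G_r=\emptyset$, make each column $j\in G$ uniform on the respondents
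nearest to $\xb_j$.
\end{enumerate}
\end{algo}

Both problems in the first step are feasible linear programs, and ties between
solutions are settled without using the $y_i$. The result is a $k$-nearest
neighbor hot deck whenever $S_r\ne\emptyset$. The only quantity to be chosen
is $k$.

\subsection{Selection of the donors}

The donors may be selected by any design that has the probabilities $\psi_{ij}$
and satisfies, for a constant $\kappa$,
\begin{equation}\label{e:V}
 \Var_I(\YI)\le\kappa\sum_{i\in S_r}\sum_{j\in S_m}\psi_{ij}d_j^2y_i^2 .
\end{equation}
Independent draws give $\kappa=1$. Assumption A6 of Hasler and Till\'e gives
$\kappa=2$ once $k|S_m|\ge2Q+2$, because a residual sum of squares is at most
the raw sum of squares. Inequality~\eqref{e:V} also holds for the following
version of the fast cube method (Deville and Till\'e, 2004; Chauvet and Till\'e,
2006).

\begin{algo}[Donors]\label{a:phi}
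Start from $\psib$. While more than $Q$ columns have fractional entries, choose
$Q+1$ such columns and two fractional entries in each. Choose a nonzero
direction on these entries that preserves the column sums and
$\sum_{i,j}d_j\psi_{ij}\xb_i$. Move forward or backward in this direction until
an entry reaches 0 or 1, with probabilities that make the mean move zero. Finish
the remaining columns in the same way, moving two entries of one column at a
time and preserving only the column sum.
\end{algo}

The successive matrices form a martingale, and each step changes at most $2Q+2$
entries. If $\delta_{ij}(t)$ denotes the increments, orthogonality and the
Cauchy--Schwarz inequality give
\[
 \Var_I(\YI)\le(2Q+2)\sum_{i,j}d_j^2y_i^2\sum_t\E_I\delta_{ij}(t)^2
 =(2Q+2)\sum_{i,j}d_j^2y_i^2\psi_{ij}(1-\psi_{ij}).
\]
This is a variant of an argument of Chauvet (2014). From now on, \eqref{e:V} is
understood in every upper bound.

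\section{Properties of the imputed total estimator}\label{s:properties}

\subsection{Assumptions}

For $s>0$, let $r=\lceil s\rceil-1$. The H\"older class $\mathcal H(s,L)$
consists of the functions on $[0,1]^Q$ whose partial derivatives of orders
$0,\ldots,r$ are bounded by $L$, and whose partial derivatives of order $r$ are
H\"older continuous with exponent $s-r$ and constant $L$. We assume the
following.

\begin{itemize}
\item[(H1)] With $D=c_0N/n$, we have $d_i\le D$ for all $i$, and
$\Var_p(\sum_{i\in S}d_iu_i)\le D\sum_{i\in U}u_i^2$ for all real $u_i$.
\item[(H2)] For some $\theta\in(0,1)$, we have
$\Pr(B\subset S_m\mid S)\le(1-\theta)^{|B|}$ for all $B\subset S$.
\item[(H3)] For some real $q\in[1,Q]$ and every dyadic $h$, at most $Ah^{-q}$
dyadic cubes of side $h$ contain a point $\xb_i$, $i\in U$.
\item[(H4)] We have $y_i=m(\xb_i)+\varepsilon_i$ with $m\in\mathcal H(s,L)$. The
vector of errors is centered and independent of $(S,S_r)$, and
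$\E(\sum_iu_i\varepsilon_i)^2\le\sigma^2\sum_iu_i^2$ for all real $u_i$.
\end{itemize}

The design conditions of Hasler and Till\'e, namely $d_i=O(N/n)$ and
$\pi_{ij}-\pi_i\pi_j=O(n/N^2)$, imply (H1) by the Cauchy--Schwarz inequality.
Assumption (H2) holds if the units respond independently with arbitrary unknown
probabilities that are at least $\theta$. Assumption (H3) \emph{always holds}
with $q=Q$ and $A=1$. A smaller $q$ is available if, for instance, some
variables are categorical. Assumption (H4) includes the linear model with data
missing at random. The two conditions that are not in the list of Hasler and
Till\'e are (H2) and the boundedness of the auxiliary variables.

The letters $C$ and $c$ denote positive constants that depend only on $Q$, $q$,
$A$, $s$, $L$, $\sigma$, $\theta$, $c_0$ and $\kappa$. The \emph{worst-case
risk} at sample size $n$ is the supremum of the risk over all populations,
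designs, response mechanisms and models that satisfy (H1)--(H4) with given
constants. For lower bounds we take $c_0\ge1$, $A\ge2^Q$ and $L,\sigma>0$.

\subsection{The original method}

\begin{property}\label{p:up}
Suppose that (H1)--(H4) hold. Consider a $k$-nearest neighbor hot deck whose
matrix $\psib$ is computed without the $y_i$ and has equal rows for respondents
with equal auxiliary vectors. Then
\[
 R(\YI)\le C\big\{(k/n)^{1/2}+(k/n)^{\min(s,1)/q}\big\}.
\]
In particular, the b$k$NNI of Example 1 is consistent in mean square whenever
$k/n\to0$.
\end{property}

\begin{property}\label{p:low}
If $k\le n/2^{Q+1}$, the worst-case risk of the b$k$NNI of Example 1 is at least
$c(k/n)^{1/q}$, even when $y_i=Lx_{i1}$.
\end{property}

For $q\ge2$ and $s\ge1$, the worst-case order of the original method is
therefore exactly $(k/n)^{1/q}$ in this range of $k$. It deteriorates as $k$
grows, and it is slower than $n^{-1/2}$ when $q>2$.

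\subsection{Optimal rate of the total estimator}

\begin{prop}\label{t:up}
Suppose that (H1)--(H4) hold and that $\psib$ is given by
Algorithm~\ref{a:psi}. Then, for all $n\ge2$ and $1\le k\le n$,
\begin{equation}\label{e:rate}
 R(\YI)\le C\Big\{n^{-1/2}+n^{-s/q}+\frac1k\Big(\frac kn\Big)^{1/q}\Big\}.
\end{equation}
Moreover, if $q\ge2$ and $\xb_j^*$ is the auxiliary vector of the donor of $j$,
then
\begin{equation}\label{e:dist}
 \frac1N\,\E\Big(\one\{S_r\ne\emptyset\}
 \sum_{j\in S_m}d_j\|\xb_j^*-\xb_j\|\Big)\le Cn^{-1/q}.
\end{equation}
\end{prop}

The method does not use $s$, $q$, $\theta$ or $\sigma$. By \eqref{e:dist}, the
mean distance to the donor obeys, for every $k$, a bound of the same order as
for the single nearest neighbor. Since Algorithms~\ref{a:psi} and~\ref{a:phi}
ignore the $y_i$, one choice of donors gives \eqref{e:rate} for each variable
that satisfies (H4). This includes the indicators $\one\{y_i\le t\}$ when they
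satisfy it.

The next result shows that none of the three terms can be improved.

\begin{prop}\label{t:low}
\begin{enumerate}
\item If $k\le cn$, there is a census satisfying (H1)--(H4), with $y_i=Lx_{i1}$
and independent responses of probability $\theta$, such that
\[
 \frac{\E(\YI-Y)}N\le-\frac ck\Big(\frac kn\Big)^{1/q}
\]
for every rule that takes $y_j^*$ in the convex hull of
$\{y_i:i\in\knn(j)\}$. The rule may use all the $y_i$, including the missing
ones.
\item Every estimator of $Y$ based on the observed data has worst-case risk at
least $c(n^{-1/2}+n^{-s/q})$. The bound $cn^{-1/2}$ already holds with $m=0$.
\end{enumerate}
\end{prop}

\subsection{Choice of $k$}

If $k>cn$, the third term of \eqref{e:rate} is $O(1/n)$ and can be ignored. In
general, for $q>2$, this term is $O(n^{-1/2})$ exactly when $k^{(q-1)/q}$ is at
least of order $n^{(q-2)/(2q)}$. For $q\le2$ it is always at most $n^{-1/2}$.
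The two propositions therefore give the following result.

\begin{cor}
Uniformly in $1\le k\le n$, the smallest worst-case risk of a $k$-nearest
neighbor hot deck has the order of the right-hand side of \eqref{e:rate}. For a
sequence $k=k_n$, it is $O(n^{-1/2})$ if and only if $s\ge q/2$ and either
$q\le2$ or
\[
 \liminf_{n\to\infty}\ k_n\,n^{-(q-2)/(2q-2)}>0 .
\]
If $m$ is restricted to be affine, the same statements hold without the term
$n^{-s/q}$ and without the condition on $s$.
\end{cor}

The number of neighbors required is thus of order $n^{1/4}$ in dimension three
and $n^{1/3}$ in dimension four. The choice $k=\lceil\sqrt n\,\rceil$ is large
enough in every dimension.

\begin{rem}
Under the linear model, nothing need be lost on populations where exact
calibration works well. Minimize
$\|\sum_iw_i\xb_i-\sum_jd_j\xb_j\|^2+\sum_iw_i^2$ over all matrices of
$k$-nearest neighbor hot decks. The minimum is at most the value for
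Algorithm~\ref{a:psi}. Lemma~\ref{l:dec} and the proof of
Proposition~\ref{t:up}, applied to each coordinate, then bound the risk by
$C\{n^{-1/2}+k^{-1}(k/n)^{1/q}\}$. Lemma~\ref{l:dec} also gives the bound
$Cn^{-1/2}$ whenever \eqref{e:calib} has solutions with
$\E\sum_iw_i^2=O(N^2/n)$, which is the situation considered by Hasler and
Till\'e.
\end{rem}

\section{Conclusion}\label{s:conclusion}

Confining the donors to the $k$ nearest respondents has a worst-case cost of
exact order $k^{-1}(k/n)^{1/q}$. This cost decreases with $k$, whereas the
worst-case error of the original b$k$NNI increases with $k$. Local balancing
with a penalty on the loads attains the optimal order, imputes observed values
and keeps the donors close on average.

The results have three limitations. They describe the worst case, and particular
populations may need fewer neighbors. The number $Q$ is fixed, and the constants
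in our proofs grow quickly with it. Finally, variance estimation and numerical
performance have not been studied here.

\appendix

\section*{Proofs of the properties}

Write $\|Z\|_2=(\E Z^2)^{1/2}$ and $M=2/\theta$. Loads, imbalances and donor
distances are set to zero when $S_r=\emptyset$. Except in Lemma~\ref{l:dec}, the
upper bounds are proved conditionally on $S$, and they are uniform in $S$. Since
$\mathcal H(s,L)\subset\mathcal H(s',CL)$ for $s'<s$, we may replace $s$ by
$\min(s,q/2)$ in all upper bounds. In their proofs we therefore assume
\[
 s\le q/2,\qquad a=\min(s,1),
\]
so that $0<a<q$ and $|m(\xb)-m(\xb')|\le C\|\xb-\xb'\|^a$. Five lemmas are
needed, and they are used again for the propositions.

\begin{lem}\label{l:dec}
If $\psib$ is computed without the $y_i$, then
\[
 R(\YI)^2\le\frac Cn+\frac C{N^2}\,
 \E\Big\{\Delta(m)^2+\sum_{i\in S_r}w_i^2\Big\}.
\]
\end{lem}

\begin{proof}
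The event $S_r=\emptyset$ is independent of $Y$ and has probability at most
$(1-\theta)^n\le1/(n\theta)$. As $\E Y^2\le CN^2$, it contributes at most $C/n$.
On its complement, with $\widehat Y=\sum_{i\in S}d_iy_i$,
\[
 \YI-Y=(\widehat Y-Y)+(\YI-\E_I\YI)+\Delta(m)
 +\Big(\sum_{i\in S_r}w_i\varepsilon_i-\sum_{j\in S_m}d_j\varepsilon_j\Big).
\]
We have $\E y_i^2\le L^2+\sigma^2$. By (H1), \eqref{e:V} and (H4), the mean
squares of the first, second and fourth terms are at most $DN(L^2+\sigma^2)$,
$\kappa nD^2(L^2+\sigma^2)$ and $\sigma^2(\E\sum_iw_i^2+nD^2)$.
\end{proof}

\begin{lem}\label{l:tail}
For $B\subset S$ and real $z$,
\[
 \Pr\big\{|B|\ge M(|B\cap S_r|+z)\big\}\le e^{-z}.
\]
In particular, $\Pr(|B\cap S_r|\le k)\le e^{k-|B|/M}$.
\end{lem}

\begin{proof}
We have
$e^{-|B\cap S_r|}=\prod_{i\in B}[e^{-1}+(1-e^{-1})\one\{i\in S_m\}]$. Expanding
the product and using (H2) gives
$\E e^{-|B\cap S_r|}\le\{1-\theta(1-e^{-1})\}^{|B|}\le e^{-|B|/M}$. Markov's
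inequality proves the first claim, and $z=|B|/M-k$ gives the second.
\end{proof}

For each $j\in S$, list all the units of $S$, including $j$, by increasing
distance from $\xb_j$, with ties ordered by label. Let $\rho_j(t)$ be the
distance from $\xb_j$ to the unit in position $t$.

\begin{lem}\label{l:geo}
For $j\in G$ we have $\rho_j(k)\le4\sqrt Q\,h_G$. Moreover,
\[
 \sum_Gh_G^a\le C(n/k)^{1-a/q},\qquad
 \sum_{j\in S}\rho_j(t)^a\le Cn(t/n)^{a/q}\quad(1\le t\le n).
\]
\end{lem}

\begin{proof}
If $h_G=0$, then $\rho_j(k)=0$. If $h_G=1$, then $k=n$, there is only one class,
and $\rho_j(k)\le\sqrt Q$. Otherwise the parent of the cube of $G$ is not light.
Its halo contains more than $k$ units, all within distance $4\sqrt Q\,h_G$ of
$\xb_j$. This proves the first claim.

A given unit lies in the halo of the parent of at most $C$ cubes of side $h$.
By double counting and (H3), there are at most $\min(Cn/k,Ah^{-q})$ classes of
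side $h$. Multiply by $h^a$ and sum over dyadic $h$, using the first bound for
$h\le(k/n)^{1/q}$ and the second bound otherwise. Both sums are geometric, which
proves the second claim.

Classes with $h_G>0$ have at most $k$ units, so
$\sum_j\rho_j(k)^a\le Ck(n/k)^{1-a/q}$. Since $k$ is arbitrary, this is the
third claim.
\end{proof}

\begin{lem}\label{l:stone}
A matrix as in Property~\ref{p:up} satisfies $\E\sum_iw_i^2\le CD^2nk$.
\end{lem}

\begin{proof}
We use the cone argument of Stone (1977). Write $w_i=w_i'+w_i''$, where $w_i'$
comes from the recipients with $\xb_j\ne\xb_i$ and $w_i''$ from the others.

Fix $i\in S$. Partition $\mathbb R^Q\setminus\{\xb_i\}$ into at most $C$ cones
with vertex $\xb_i$ and angular diameter less than $\pi/3$. In one cone, order
the sampled units by distance from $\xb_i$, with ties ordered by label. If $l$
precedes $j$, the law of cosines gives $\|\xb_l-\xb_j\|<\|\xb_i-\xb_j\|$. Hence
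$i\in\knn(j)$ is possible only if fewer than $k$ respondents precede $j$. If the
cone contains at least $t$ recipients with $i\in\knn(j)$, its first $t$ units
therefore include fewer than $k$ respondents. By Lemma~\ref{l:tail}, this has
probability at most $e^{k-t/M}$.

Summing over the cones gives $w_i'\le D(C_1k+Z_i)$, where $C_1$ is a constant,
$Z_i\ge0$ and $\E Z_i^2\le C$. It follows that
$(w_i')^2\le2C_1Dk\,w_i'+D^2Z_i^2$. As $\sum_iw_i'\le Dn$, we obtain
$\E\sum_i(w_i')^2\le CD^2nk$.

Now let $B=\{l\in S:\xb_l=\xb_i\}$ and $\xi=(|B|/M-|B\cap S_r|)_+$. If $i$
responds, equality of the rows gives $w_i''\le D|B|/|B\cap S_r|\le DM(1+\xi)$.
Lemma~\ref{l:tail} gives $\E\xi^2\le2$, so $\E\sum_i(w_i'')^2\le CD^2n$.
\end{proof}

The lower bounds use the following points. For an integer $\nu\ge1$, put
$h=\nu^{-Q/q}$. The \emph{sites} are the points $\zb\in h\{0,\ldots,\nu-1\}^Q$,
and the \emph{satellite} of $\zb$ is $\zb+(h/4,0,\ldots,0)$. All these points
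lie in $[0,\nu h)^Q\subset[0,1)^Q$.

\begin{lem}\label{l:grid}
A population supported by the sites and satellites satisfies (H3) with $A=2^Q$.
\end{lem}

\begin{proof}
Consider dyadic cubes of side $\eta$. If $\eta\le h$, at most
$2\nu^Q=2h^{-q}\le2\eta^{-q}$ of them are occupied. If $\eta>h$, the number is at
most $(1+\nu h/\eta)^Q\le2^Q\max\{1,\nu^Q(h/\eta)^q\}=2^Q\eta^{-q}$.
\end{proof}

\begin{proof}[Proof of Property~\ref{p:up}]
Let $\tau_j$ be the position of the $k$th respondent in the list of $j$, with
$\tau_j=n$ if there are fewer than $k$ respondents. Every neighbor of $j$ is
within distance $\rho_j(\tau_j)$, so
$|\Delta(m)|\le CD\sum_{j\in S}\rho_j(\tau_j)^a$. By Lemma~\ref{l:tail},
$\Pr(\tau_j=t)\le e^{k-(t-1)/M}$. Put $t_0=\min(n,\lceil Mk\rceil)$.
Minkowski's inequality and Lemma~\ref{l:geo} give
\[
 \Big\|\sum_j\rho_j(\tau_j)^a\Big\|_2
 \le Cn\Big(\frac{t_0}n\Big)^{a/q}
 +Cn\sum_{t_0<t\le n}\Big(\frac tn\Big)^{a/q}e^{-(t-1-t_0)/(2M)}
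 \le Cn\Big(\frac kn\Big)^{a/q}.
\]
Lemmas~\ref{l:dec} and~\ref{l:stone} complete the proof.
\end{proof}

\begin{proof}[Proof of Property~\ref{p:low}]
Take a census and $\nu=\lfloor\{n/(2k)\}^{1/Q}\rfloor\ge2$. Put one unit on one
satellite and $k$ units on each other satellite. Put the remaining units on the
sites, at least $k$ on each. Units on sites always respond, and the others
respond independently with probability $\theta$. Let $y_i=Lx_{i1}$.

The neighbors of a recipient are the units of its site and at most $k-1$
respondents on its own satellite. Thus no imputation error is positive. If the
unit that is alone on its satellite is missing, the first coordinate of
\eqref{e:calib} cannot hold, and the matrix of $k$NNI is used. Each recipient
then has error $-Lh/4$ with probability at least $1/2$. Hence
\[
 \E(Y-\YI)\ge(1-\theta)^2(\nu^Q-1)kLh/8\ge cn(k/n)^{1/q}.\qedhere
\]
\end{proof}

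\section*{Proof of Proposition~\ref{t:up}}

Two further lemmas are needed. Let $J_G^*=J_G(w^G)$, with $J_G^*=0$ if
$G_r=\emptyset$. The first lemma is the main step: $J_G^*$ has the order of one
design weight, whatever the size and shape of the class. Obtaining nonnegative
weights by duality is an idea from positive quadrature (Mhaskar, Narcowich and
Ward, 2001; for random nodes, Neumayer, Sch\"afer and Ullrich, 2026). The
covering estimate is of the type introduced by Kolmogorov and Tikhomirov (1959).

\begin{lem}\label{l:key}
For every class $G$, we have $\|J_G^*\|_2\le CD$.
\end{lem}

\begin{proof}
If $h_G=0$ and $G_r\neq\emptyset$, equal loads give $J_G^*\le Dg/|G_r|$, and the
last paragraph of the proof of Lemma~\ref{l:stone} applies. Suppose that
$h_G>0$. We regard functions as vectors $(f_i)_{i\in G}$ with the maximum norm.

Let $b$ be the number of multi-indices with $|\alpha|\le\lceil Q/2\rceil$. Let
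$\mathcal B_t$ be the set of linear combinations of the variables of level $t$
with coefficients in $[-1,1]$. Its elements have norm at most $b$. Its span has
dimension at most $b\mu_t$, contains the constants and increases with $t$. The
set
\[
 \mathcal F=\mathcal B_0+{\rm conv}\bigcup_{t=1}^T
 g^{-1/3}\mu_t^{-2/3}\mathcal B_t
\]
is compact, convex and symmetric, and it does not depend on who responds. Its
elements have norm at most $2b$, and
\begin{equation}\label{e:dual}
 J_G(w)=\max_iw_i+\max_{f\in\mathcal F}\{-\Delta_G(w,f)\}.
\end{equation}
Put $\mathcal F'=\{f-\lambda:f\in\mathcal F,\ \lambda\in[-2b,2b]\}$.

\medskip\noindent\emph{Step 1: covering $\mathcal F'$.}
Collect the levels $t\ge1$ with $8^u\le\mu_t<8^{u+1}$. Every element of
$\mathcal F'$ is then a sum $f^*+\sum_{u\ge0}f^{(u)}$. Here $f^*$ lies in a fixed
space of dimension at most $b$ and has norm at most $3b$. Likewise $f^{(u)}$
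lies in a fixed space of dimension at most $b8^{u+1}$ and has norm at most
$bg^{-1/3}4^{-u}$. Recall that a ball of radius $r$ in a normed space of
dimension $l$ has an $\eta$-net of size at most $(1+2r/\eta)^l$.

Fix $\eta\in(0,1]$, and let $u_0\ge0$ be the least integer with
$g^{-1/3}4^{-u_0}\le\eta$. Discard the terms with $u\ge u_0$, at a cost of at
most $4b\eta/3$. Approximate $f^*$ within $b\eta$, and approximate $f^{(u)}$
within $b\eta2^{u-u_0}$ for $u<u_0$. This gives a $4b\eta$-net of $\mathcal F'$
whose size has logarithm at most
\begin{equation}\label{e:net}
 b\log(1+6/\eta)+\sum_{u<u_0}b8^{u+1}\log(3\cdot8^{u_0-u})
 \le C\{\log(2/\eta)+g^{-1/2}\eta^{-3/2}\}.
\end{equation}
Indeed, the sum is empty if $u_0=0$. Otherwise it is at most $C8^{u_0}$, and
$8^{u_0-1}<g^{-1/2}\eta^{-3/2}$.

\medskip\noindent\emph{Step 2: comparing the class with its respondents.}
Let $V=\lceil\log_2g\rceil+1$ and $\eta_v=4b2^{-v}$ for $1\le v\le V$. By
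\eqref{e:net}, $\mathcal F'$ has an $(\eta_v/4)$-net of size $e^{H_v}$ with
$H_v\le C(v+g^{-1/2}2^{3v/2})$. As $2^V\le4g$,
\begin{equation}\label{e:sum}
 \sum_{v=1}^V\eta_v(H_v+v)\le C .
\end{equation}
Let $\mathcal A_v$ be the family of sets $\{i\in G:\tilde f_i>3\eta_v/4\}$, where
$\tilde f$ ranges over this net. Let $\xi$ be the least nonnegative number such
that $g\le M(|G_r|+\xi)$ and
\[
 |B|\le M(|B\cap S_r|+H_v+v+\xi)
 \qquad\text{for all }v\le V\text{ and }B\in\mathcal A_v .
\]
Lemma~\ref{l:tail} and a union bound give $\Pr(\xi>z)\le2e^{-z}$ for $z\ge0$.

Let $f\in\mathcal F'$. Some set of $\mathcal A_v$ contains $\{f>\eta_v\}$ and is
contained in $\{f>\eta_v/2\}$. Hence
\[
 |\{i\in G:f_i>\eta_v\}|
 \le M\big(|\{i\in G_r:f_i>\eta_v/2\}|+H_v+v+\xi\big).
\]
For real $z\le4b$, summing geometric series shows that
\[
 z_+\le\eta_V+\sum_{v=1}^V\eta_v\one\{z>\eta_v\},\qquad
 \sum_{v=1}^V\eta_v\one\{z>\eta_v/2\}\le4z_+ .
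\]
Combining these three inequalities with \eqref{e:sum} and $g\eta_V\le2b$ gives
\begin{equation}\label{e:oneside}
 \sum_{i\in G}(f_i)_+\le4M\sum_{i\in G_r}(f_i)_++C(1+\xi)
 \qquad\text{for all }f\in\mathcal F' .
\end{equation}

\medskip\noindent\emph{Step 3: constructing the loads.}
We may assume that $G_r$ and $G_m$ are nonempty, since otherwise $J_G^*=0$. Put
$W=4MD(1+\xi)$ and
\[
 \mathcal W=\Big\{w\in[0,W]^{G_r}:\sum_{i\in G_r}w_i=\sum_{j\in G_m}d_j\Big\}.
\]
This compact convex set is nonempty, because
$\sum_{j\in G_m}d_j\le Dg\le W|G_r|$.

Fix $f\in\mathcal F$. Distribute the mass $\sum_{j\in G_m}d_j$ over the
respondents in decreasing order of $f_i$, giving each one $W$ until the mass is
exhausted. Let $\lambda$ be the value of $f$ at the last respondent that
receives mass. The resulting $w\in\mathcal W$ has $w_i=W$ if $f_i>\lambda$ and
$w_i=0$ if $f_i<\lambda$. Constants have zero imbalance, so \eqref{e:oneside}
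applied to $f-\lambda$ gives
\[
 -\Delta_G(w,f)=\sum_{j\in G_m}d_j(f_j-\lambda)
 -W\sum_{i\in G_r}(f_i-\lambda)_+\le CD(1+\xi).
\]
The function $-\Delta_G$ is affine in each argument, and $\mathcal W$ and
$\mathcal F$ are compact and convex. By von Neumann's minimax theorem,
\[
 \min_{w\in\mathcal W}\max_{f\in\mathcal F}\{-\Delta_G(w,f)\}
 =\max_{f\in\mathcal F}\min_{w\in\mathcal W}\{-\Delta_G(w,f)\}\le CD(1+\xi).
\]
By \eqref{e:dual}, $J_G^*\le CD(1+\xi)$. The tail bound for $\xi$ completes the
proof.
\end{proof}

Let $S_0$ be the union of the classes without respondents, and let $\delta_j$ be
the distance from $\xb_j$ to the nearest respondent. Define
\[
 Z_s=\sum_{G:\,G_r\ne\emptyset}\ \sup_{f\in\mathcal H(s,1)}|\Delta_G(w^G,f)|
     +D\sum_{j\in S_0}\delta_j^a .
\]

\begin{lem}\label{l:bias}
We have $\|Z_s\|_2\le CD\{(n/k)^{1-a/q}+n^{1-s/q}\}$.
\end{lem}

\begin{proof}
A class with respondents and $h_G=0$ has no imbalance. Consider a class with
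respondents and $h_G>0$. Let $\zb$ be the corner of its cube, and let
$f\in\mathcal H(s,1)$. On each cube of level $t$, let $f^{[t]}$ be the Taylor
polynomial of $f$ of degree $\lceil s\rceil-1$ at the corner of that cube. This
degree is at most $\lceil Q/2\rceil$, and $|f-f^{[t]}|\le C(2^{-t}h_G)^s$ on the
whole cube. Write
\[
 f=f(\zb)+\{f^{[0]}-f(\zb)\}+\sum_{t=1}^T(f^{[t]}-f^{[t-1]})+(f-f^{[T]}).
\]
The first term has zero imbalance, and the last is bounded by $Cn^{-s}$. All
norms on polynomials of bounded degree on the unit cube are equivalent. The
second term is therefore a combination of variables of level 0 with coefficients
bounded by $Ch_G^a$. Similarly, $f^{[t]}-f^{[t-1]}$ is a combination of
variables of level $t$ with coefficients bounded by $C(2^{-t}h_G)^s$. The
definition of $J_G$ now gives
\begin{equation}\label{e:class}
 |\Delta_G(w^G,f)|\le CJ_G^*\Big\{h_G^a
 +\sum_{t=1}^T(2^{-t}h_G)^sg^{1/3}\mu_t^{2/3}\Big\}+CDgn^{-s}.
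\end{equation}
The expression in braces depends neither on $f$ nor on who responds.

Fix a dyadic $h$, and consider the pairs $(G,t)$ with $2^{-t}h_G=h$. The cubes
of the classes are disjoint, so the corresponding numbers $g$ sum to at most $n$
and the numbers $\mu_t$ sum to at most $\min(n,Ah^{-q})$. By H\"older's
inequality,
\[
 \sum_{G:\,h_G>0}\sum_{t=1}^T(2^{-t}h_G)^sg^{1/3}\mu_t^{2/3}
 \le n^{1/3}\sum_hh^s\min(n,Ah^{-q})^{2/3}\le Cn^{1-s/q}.
\]
For the last inequality, split the sum at $h=n^{-1/q}$ and use $0<s<2q/3$. Also
$\sum_Ggn^{-s}\le n^{1-s/q}$, because $q\ge1$. Minkowski's inequality,
\eqref{e:class} and Lemmas~\ref{l:geo} and~\ref{l:key} thus bound the first sum
in $Z_s$ as required.

For the second sum, let $\tau_j$ now be the position of the first respondent in
the list of $j$. For $j\in G$, Lemma~\ref{l:geo} gives
\[
 \one\{j\in S_0\}\delta_j^a\le\one\{G_r=\emptyset\}(4\sqrt Q\,h_G)^a
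 +\sum_{k<t\le n}\one\{\tau_j=t\}\rho_j(t)^a .
\]
By (H2), Minkowski's inequality and Lemma~\ref{l:geo},
\begin{align*}
 \Big\|\sum_{j\in S_0}\delta_j^a\Big\|_2
 &\le C\sum_Gg(1-\theta)^{g/2}h_G^a
 +C\sum_{k<t\le n}t(1-\theta)^{(t-1)/2}(n/t)^{1-a/q}\\
 &\le C(n/k)^{1-a/q}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{t:up}]
The load of $i\in G_r$ is $w_i^G$ plus the load received from $S_0$. The latter
is at most the load of $i$ under $k$NNI with $k=1$. Lemmas~\ref{l:stone}
and~\ref{l:key} therefore give
\[
 \E\sum_iw_i^2\le2\sum_Gg\,\E(J_G^*)^2+CD^2n\le CD^2n .
\]
Moreover, $|\Delta(m)|\le CZ_s$. Since $D=c_0N/n$, Lemmas~\ref{l:dec}
and~\ref{l:bias} yield
\[
 R(\YI)\le C\{n^{-1/2}+n^{-s/q}+k^{-1}(k/n)^{a/q}\}.
\]
If $a=1$, this is \eqref{e:rate}. If $a=s$, the last term is at most $n^{-s/q}$,
and \eqref{e:rate} follows as well.

It remains to prove \eqref{e:dist}. By Kantorovich--Rubinstein duality, the
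minimal transport cost in the first step of Algorithm~\ref{a:psi} is the
supremum of $\Delta_G(w^G,f)$ over the 1-Lipschitz functions $f$ on $[0,1]^Q$.
We may take $f({\bf 0})=0$, and then $f\in\mathcal H(1,\sqrt Q)$. Hence
$\E_I\sum_jd_j\|\xb_j^*-\xb_j\|\le\sqrt Q\,Z_1$. As $q\ge2$, Lemma~\ref{l:bias}
applies with $s=1$ and gives $\E Z_1\le CDn^{1-1/q}$.
\end{proof}

\section*{Proof of Proposition~\ref{t:low}}

All the populations below are observed by a census, so that $N=n$ and (H1)
holds. Assumption (H3) follows from Lemma~\ref{l:grid}.

\begin{proof}[Proof of the first part]
Let $K$ be a large integer depending only on $\theta$, and suppose that
$k\le n/K$. Put
\[
 \nu=\big\lfloor\{n/(Kk)\}^{1/Q}\big\rfloor,\qquad
 \ell=\lfloor n/\nu^Q\rfloor-1\ge Kk-1,\qquad \gamma=e^{-\ell/(2M)} .
\]
We choose $K$ so large that $\ell\ge2Mk$, $\gamma\le1/2$ and
$4(\ell+2)\gamma\le(1-\theta)/16$. Put one unit on each satellite and $\ell$ or
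$\ell+1$ units on each site, for a total of $n$ units. Call a site \emph{full}
if at least $k$ of its own units respond. By Lemma~\ref{l:tail}, a site fails to
be full with probability at most $\gamma$, independently of the other sites and
of the satellites. We bound the contribution to $\YI-Y$ of one site together
with its satellite.

If the site is full, all the neighbors of these recipients lie on the site. The
contribution is then $-Lh/4$ if the satellite is missing, and zero otherwise.
This case adds at most $-(1-\theta)Lh/8$ to the expectation.

For the other case, consider the $\nu$ sites on the line through the given site
parallel to the first axis. Let $\zeta$ be the number of grid steps to the
nearest full site on this line, with $\zeta=\nu$ if there is none. Then
$\Pr(\zeta\ge v)\le\gamma^v$ for $1\le v\le\nu$, so $\E\zeta\le2\gamma$. If the
given site is not full, then $\zeta\ge1$, and each of the at most $\ell+2$
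recipients satisfies
\[
 y_j^*-y_j\le L(\zeta+1)h\le2L\zeta h .
\]
When $\zeta<\nu$, this holds because $k$ respondents lie within distance
$(\zeta+1)h$. When $\zeta=\nu$, it holds because all values lie in $[0,L\nu h)$.
This case adds at most $4(\ell+2)\gamma Lh\le(1-\theta)Lh/16$ to the
expectation.

Summing over the sites gives
\[
 \E(\YI-Y)\le-\frac{(1-\theta)L}{16}\,\nu^{Q(1-1/q)}\le-c(n/k)^{1-1/q}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the second part]
First take $\xb_i={\bf 0}$ for all $i$, $m=0$, independent errors of variance
$\sigma^2$, and independent responses of probability $\theta$. Given the
observed data, $Y$ has variance $\sigma^2|S_m|$. Every estimator therefore has
squared risk at least $\sigma^2(1-\theta)/n$.

For the other term we use two mixtures, in the spirit of Robins, Tchetgen
Tchetgen, Li and van der Vaart (2009). Take $\nu=\lceil n^{1/Q}\rceil$, so that
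$h\ge cn^{-1/q}$, and put the units on distinct sites. Let $\chi$ be a smooth
function supported in the ball of radius $1/3$ about the origin, with
$\chi({\bf 0})=1$. For a small constant $c_1>0$ and every
$\omega\in\{-1,1\}^n$, the function
$m_\omega(\xb)=c_1h^s\sum_i\omega_i\chi\{(\xb-\xb_i)/h\}$ belongs to
$\mathcal H(s,L)$. Take zero errors, so that $y_i=c_1h^s\omega_i$.

Let $\beta=(1-\theta)/(1+\theta)$. For each choice of sign, draw the $\omega_i$
independently with mean $\pm\beta$. Given $\omega$, let the units respond
independently with probabilities $(1-\beta)/(1\pm\beta\omega_i)\in\{\theta,1\}$.
Assumptions (H1)--(H4) hold for each fixed $\omega$. Under both mixtures,
\[
 \Pr(i\in S_r,\ \omega_i=1)=\Pr(i\in S_r,\ \omega_i=-1)=(1-\beta)/2 ,
\]
so the observed data have the same distribution. An estimator with finite risk
thus has the same mean under both mixtures, whereas the mean of $Y$ is
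$\pm n\beta c_1h^s$. For some sign and some $\omega$, its risk is consequently
at least $\beta c_1h^s\ge cn^{-s/q}$.
\end{proof}

\end{document}
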